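# ALMOST SURE CONVERGENCE OF A RANDOMLY ORDERED BENTLER-WOODWARD PROCEDURE TO THE GREATEST LOWER BOUND FROM STARTS OF SUFFICIENT RANK

Claude

*Autonomous unpublished manuscript*

The modified Bentler-Woodward procedure is known to give the greatest lower bound to reliability if it attains the global minimum of its loss function. This paper proves that the minimum is attained in the limit, with probability one, when the rows are replaced along a random walk on the graph of nonzero covariances (assumed connected) and the start has sufficient rank. For $n$ variables, a rank $r$ with $r(r+1)/2>n$ suffices for almost all covariance matrices. Rank $n-s$ always suffices, where $s$ counts the positive eigenvalues of the covariance matrix with its diagonal set to zero. Every start that has the required rank without its first replaced row will do, and no step size is needed. Neither rank condition can be lowered in general.

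Key words: minimum trace factor analysis, communality, mixing method, Burer-Monteiro factorization, random matrix products.

## 1. Introduction

Let $\Sigma_x$ be a covariance matrix of order $n$, possibly singular, and consider the decompositions

$$\Sigma_x=\Sigma_t+\Sigma_e \tag{1}$$

with $\Sigma_e$ diagonal and both parts Gramian (positive semidefinite). The $\Sigma_t$ of smallest trace is the constrained minimum trace factor analysis (CMTFA) solution. The associated $\Sigma_e$ determines the greatest lower bound to reliability,

$$1-\frac{\operatorname{tr}\Sigma_e}{1'\Sigma_x1}, \tag{2}$$

of Jackson and Agunwamba [1977]. Allowing negative entries in $\Sigma_e$ gives the MTFA solution.

Bentler [1972] for MTFA, and Bentler and Woodward [1980] for CMTFA, proposed to minimize $\operatorname{tr}T'\Sigma_xT$ one row at a time, over $n\times r$ matrices with rows of length one and at least one, respectively. Ten Berge, Snijders and Zegers [1981] introduced the modified Bentler-Woodward procedure (MBWP). Their Theorem 3 shows that it produces the CMTFA solution *if* it attains the global minimum. They did not prove that this happens, but reported good experience with starts of rank $n-s$. Their $s$ counts the nonnegative eigenvalues of $\Sigma_0=\Sigma_x-\operatorname{diag}\Sigma_x$.

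Minimization over $T$ is now known as the approach of Burer and Monteiro [2003]. For rows of length one, local minima of deficient column rank are global [Journée, Bach, Absil & Sepulchre, 2010]. So are all local minima when $r>n/2$ and, for almost all data, when $r(r+1)/2>n$ [Boumal, Voroninski & Bandeira, 2020]. Cifuentes [2021] covers inequality constraints. Waldspurger and Waters [2020] and O'Carroll, Srinivas and Vijayaraghavan [2022] show the limits of such results. These results concern the loss function, and leave open whether the row replacements end in a local minimum at all.

The closest results on the iterations concern Bentler's method, rediscovered as the "mixing method". Wang, Chang and Kolter [Note 1] obtain global convergence for $r>\sqrt{2n}$, almost all data and almost all starts, after damping the replacements by a small step size. Without damping they obtain convergence to stationary points, assuming that the denominators in the replacements stay away from zero. For randomly selected rows, Erdogdu, Ozdaglar, Parrilo and Vanli [2022] give rates of approach to stationarity and local rates of convergence. Their guarantee of approximate optimality uses additional eigenvector steps.

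The present paper leaves the replacements of the MBWP unchanged and takes them in a random order that follows the nonzero covariances. Theorem 3 below states that the CMTFA solution is then reached with probability one, under either rank condition of the abstract. There is no damping, no assumption on the denominators, and no exceptional set of starts beyond the explicit rank requirement. Bentler's method is a special case. No rate of convergence is claimed.

Several ideas are borrowed. The divergence of Gauss-Seidel relaxation for indefinite matrices is classical [Ostrowski, 1954] and was used by Wang et al. Deriving growth of every vector from a lack of invariant subspaces is the idea of Furstenberg and Kifer [1983]. Chen, Li and Lu [2023] used random matrix products to show that smooth coordinate descent with random step sizes avoids nondegenerate saddle points. Ru, Li, Gao and Jiang [Note 2] deduce dual feasibility from boundedness for a different iteration. The bound on path length adapts the method of Łojasiewicz [1963], cf. Absil, Mahony and Andrews [2005].

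Section 2 collects principles that do not involve the MBWP. Section 3 describes the procedure and shows that its natural order can fail. The random order is examined in Section 4, and the main theorems follow in Section 5.

## 2. Some Auxiliary Principles

Write $\sigma_{ij}$ for the covariances, $\sigma_i^2$ for the variances, $R_i'$ for row $i$ of $\Sigma_0$, and $t_i'$ for row $i$ of $T$. Let $M$ be the set of $n\times r$ matrices with all $t_i't_i\ge1$, and put $f(T)=\operatorname{tr}T'\Sigma_xT$. The Euclidean norms of vectors and matrices are $|\cdot|$ and $\|\cdot\|$. Positive constants $c$ and $C$ may change from line to line.

Distinct indices $i,j$ are *neighbors* if $\sigma_{ij}\ne0$. We assume throughout that $n\ge2$ and that this graph is connected. Otherwise (1) splits into separate problems, one for each component.

A *walk from $i$* is a sequence of indices, each a neighbor of the preceding one, the first a neighbor of $i$. The empty walk is said to end in $i$. A *tour* is a walk of $p=2n-2$ steps containing every index. Going around a spanning tree gives a tour from any index. Fix $\alpha>0$. A *random walk* is any random choice of an infinite walk in which, given the past, each neighbor of the current index comes next with probability at least $\alpha$.

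### Lemma 2.1. A Gramian Stationary Matrix Is the CMTFA Solution

Let $T\in M$, and let $\Delta$ be diagonal with

$$0\le\delta_i\le\sigma_i^2,\qquad \delta_i(t_i't_i-1)=0\qquad(i=1,\dots,n). \tag{3}$$

If $(\Sigma_x-\Delta)T=0$ and $\Sigma_x-\Delta$ is Gramian, then $\Sigma_x-\Delta$ is the CMTFA solution and $T$ minimizes $f$ over $M$.

This is due to ten Berge et al. [1981], who also prove that the solution is unique. It holds because $\operatorname{tr}\Sigma_e\le f(U)$ for every decomposition (1) and every $U\in M$, while $\operatorname{tr}\Delta=f(T)$.

### Lemma 2.2. Non-Gramian Reduced Matrices Have Small Null Spaces

From now on $s$ is the number of *positive* eigenvalues of $\Sigma_0$. Call $r$ *sufficient* for $\Sigma_x$ if every non-Gramian matrix $\Sigma_0+\Gamma$, with $\Gamma$ diagonal and $0\le\gamma_i\le\sigma_i^2$, has nullity less than $r$. Then:

(a) Every $r\ge n-s$ is sufficient.

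(b) If $r(r+1)/2>n$, then $r$ is sufficient unless $\Sigma_0$ lies in a set of Lebesgue measure zero.

*Proof.* Such a matrix has at least $s$ positive eigenvalues and a negative one, which gives (a). Part (b) is the known dimension count behind the Ledermann bound [Shapiro, 1982]. The symmetric matrices of nullity at least $r$ form finitely many manifolds of dimension at most $n(n+1)/2-r(r+1)/2<n(n-1)/2$. Their off-diagonal parts therefore form a null set. □

### Lemma 2.3. A Gradient Inequality Holds on Every Sublevel Set

For each $f_0$ there are a finite set $Z$ of reals, a $\theta\in(\frac12,1)$ and a constant $C$ such that

$$\operatorname{dist}(f(T),Z)^\theta\le C\,\|(\Sigma_x-\Delta)T\| \tag{4}$$

whenever $T\in M$, $f(T)\le f_0$, and (3) holds.

*Proof.* We use the inequality of Łojasiewicz [1963]: for a real polynomial $P$, each point $z_0$ has a neighborhood on which $|P(z)-P(z_0)|^\theta\le C|\nabla P(z)|$, for some $C$ and some $\theta\in(\frac12,1)$. By a finite covering, $\operatorname{dist}(P,Z)^\theta\le C|\nabla P|$ holds on any compact set, with $Z$ finite.

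Let $A=\{i\mid\delta_i>0\}$ and $w_i=\delta_i^{1/2}$. At the point under consideration the polynomial

$$P_A(T,w)=f(T)-\sum_{i\in A}w_i^2(t_i't_i-1)$$

has value $f(T)$ and gradient $(2(\Sigma_x-\Delta)T,\,0)$. Neither changes if we add to $T$ a matrix $N$ that satisfies $\Sigma_xN=0$ and has zero rows in $A$. We may thus replace $T$ by its component orthogonal to all such $N$. On that orthogonal complement the quadratic form $f(T)+\sum_{i\in A}t_i't_i$ is positive definite, and at our point it is at most $f_0+n$. Hence $(T,w)$ is confined to a compact set. Since there are finitely many $A$, (4) follows. □

### Lemma 2.4. Random Relaxation of a Non-Gramian Matrix Enlarges Every Residual

Let $G=\Sigma_0+\Gamma$ have positive diagonal entries $g_{jj}$ and columns $g_j$. Minimizing $x'Gx$ over $x_j$ changes the residual $y=Gx$ into

$$A_jy=y-(y_j/g_{jj})\,g_j. \tag{5}$$

We apply (5) to arbitrary vectors $y$, and write $y^w$ for the result of applying it along a walk $w$. Entry $j$ of $A_jy$ is zero. If $y_i=0$ for a neighbor $i$ of $j$, then entry $i$ of $A_jy$ determines $y_j$. So $A_j$ is one-to-one on such vectors, and

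$$|A_jy|\ge c|y|. \tag{6}$$

*Theorem 1.* If $G$ is not Gramian, there is an integer $L$ with the following property. For every $i$ and every $y\ne0$ with $y_i=0$, any random walk from $i$ can be stopped after at least one and at most $L$ steps in such a way that the stopped walk $w$ satisfies

$$\mathrm E\log|y^w|\ge\log|y|+1. \tag{7}$$

*Proof.* Put $q(y)=y'G^+y$, where $G^+$ is the Moore-Penrose inverse. Let $z$ be the projection of $y$ on the null space of $G$. It is not changed by (5), and

$$q(A_jy)=q(y)-\frac{y_j^2-2y_jz_j}{g_{jj}}\le q(y)-\frac{y_j^2}{2g_{jj}}+\frac{2|z|^2}{g_{jj}}. \tag{8}$$

During a tour every entry of $y$ vanishes at some moment. Hence the initial $|y|$ is at most $C$ times the sum of the numbers $|y_j|$ used in the steps. Also $|q(y)|\le C|y|^2$. Thus, for some $c<1$,

$$q(y^w)\le q(y)-c|y|^2-c|q(y)|+C|z|^2\qquad\text{for every tour } w. \tag{9}$$

Let $K_i$ consist of those $y$ with $y_i=0$ that stay bounded along every walk from $i$ made up of a finite walk followed by infinitely many tours. It is a linear space. We first show that $K_i=\{0\}$.

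For neighbors $i,j$, the map $A_j$ sends $K_i$ one-to-one into $K_j$. So all $K_i$ have the same dimension, and $A_jK_i=K_j$. Let $V_i$ be spanned by $K_i$ and $g_i$. Its dimension is one higher, and $K_i=\{y\in V_i\mid y_i=0\}$. By (5), both $K_i$ and $K_j$ lie in both $V_i$ and $V_j$. Therefore

$$K_i=K_j\quad\text{or}\quad V_i=V_j\qquad\text{for neighbors } i,j. \tag{10}$$

If all $K_i$ coincide, their vectors have only zero entries, as desired. Otherwise take neighbors $i,j$ with $K_i\ne K_j$, and put $V=V_i=V_j$. Let $S$ be the connected component of $\{m\mid V_m=V\}$ containing $i$ and $j$.

Suppose that $l\notin S$ is a neighbor of $m\in S$. By (10), $K_l=K_m$, so $y_l=by_m$ on $V$ for some scalar $b$. Taking $y=g_m$ shows that $b\ne0$. Taking $y=g_h$ shows that $l$ is a neighbor of every neighbor $h\in S$ of $m$. Continuing through $S$, we find that $l$ is a neighbor of $i$ and $j$. Then $K_i=K_l=K_j$, which is false.

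Hence $S$ contains all indices, and $V$ contains the column space of $G$. Take $x$ with $x'Gx<0$. Then $y=A_iGx$ lies in $K_i$, has $z=0$, and has $q(y)<0$ by (8). By (9) it grows without bound along tours. This contradiction proves that $K_i=\{0\}$.

Now let $|y|=1$ and $y_i=0$, so that $|z|\le1$. Along successive tours, (9) keeps $q$ bounded above. If $q$ is also bounded below, (9) keeps the vector bounded. Since $y\notin K_i$, suitable finite walks make $q$ arbitrarily negative.

Next consider a block of $p$ steps of the random walk, and write $h=-q$. If $h>0$ at the beginning of the block, the value $h^+$ at its end is at least $h-C$, by (8). With conditional probability at least $\alpha^p$ the block is a tour, and then $h^+\ge(1+c)h-C$. So there are constants $B>0$ and $0<\lambda<1$ such that

$$h\ge B\quad\text{implies}\quad h^+\ge B/2\quad\text{and}\quad \mathrm E(1/h^+\mid\text{past})\le\lambda/h. \tag{11}$$

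For each unit vector $y$ with $y_i=0$, choose a nonempty walk $w(y)$ leading to $h>2B$. The same walk serves for nearby vectors. By compactness, all these walks can be taken of length at most some $L_1$.

The stopping rule is as follows. Take as many steps as $w(y)$ has, and stop if they differ from $w(y)$. Otherwise continue in blocks until $h<B$ or $m$ blocks have been completed.

In the second phase let $h_t$ be the value after $t$ blocks. By (11) the stopped sequence $\lambda^{-t}/h_t$ is a positive supermartingale starting below $1/(2B)$. With probability at least $\frac12$ its final value is at most $1/B$. In that case $t=m$ and $h_m\ge B\lambda^{-m}$.

By (6), (11) and $h\le C|y^w|^2$, there is thus a $C_1$, independent of $m$ and $y$, such that $\log|y^w|\ge-C_1$ always, and

$$\log|y^w|\ge-C_1+\tfrac m2\log(1/\lambda)$$

with probability at least $\alpha^{L_1}/2$. A large $m$ gives (7), with $L=L_1+mp$. □

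## 3. The Modified Bentler-Woodward Procedure in Its Natural Order

For $T\in M$ define

$$\gamma_j(T)=\min(\sigma_j^2,|T'R_j|),\qquad G(T)=\Sigma_0+\Gamma(T), \tag{12}$$

where $\Gamma(T)$ is diagonal with entries $\gamma_j(T)$. The matrix $G(T)$ is the current candidate for $\Sigma_t$. Note that $\gamma_j(T)$ depends only on the rows of the neighbors of $j$, and that

$$\|\Gamma(T)-\Gamma(U)\|\le\|\Sigma_0\|\,\|T-U\|. \tag{13}$$

A step of the MBWP at $j$ replaces $t_j$ by

$$t_j^+=-T'R_j/\gamma_j\quad\text{if }\gamma_j>0,\qquad t_j^+=t_j/|t_j|\quad\text{if }\gamma_j=0. \tag{14}$$

This is rule (50) of ten Berge et al. [1981]. The new matrix $T^+$ is in $M$, and $|t_j^+|=1$ whenever $\gamma_j<\sigma_j^2$. In both cases of (14),

$$\gamma_jt_j^++T'R_j=0. \tag{15}$$

Thus row $j$ of $G(T)T$ equals $\gamma_j(t_j-t_j^+)'$, and row $j$ of $G(T^+)T^+$ is zero. Substitution in $f$ gives

$$f(T)-f(T^+)=\gamma_j|t_j-t_j^+|^2+(\sigma_j^2-\gamma_j)(|t_j|^2-|t_j^+|^2)\ge\gamma_j\|T-T^+\|^2. \tag{16}$$

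In the natural order $1,2,\dots,n,1,2,\dots$, even the start $T=I$ may fail. Consider the positive definite matrix

$$\Sigma_x=\begin{pmatrix}30&0&30&27\\0&10&10&-9\\30&10&150&-54\\27&-9&-54&150\end{pmatrix}. \tag{17}$$

Let the last two rows of the start be any unit vectors $a_3,a_4$ with $|a_3'a_4|\le0.45$. The first two steps give $t_1=-(a_3+0.9a_4)$ and $t_2=-(a_3-0.9a_4)$. Put $b=5a_3+9a_4$ and $a=b/|b|$. In the next two steps $T'R_3=-8b$ and $T'R_4=-3.6b-54a$, so $t_3=t_4=a$. Then $t_1=-1.9a$ and $t_2=-a$, after which no row changes again. The final $G(T)$ has diagonal entries $30$, $1$, $121$ and $96.3$. It is not Gramian, since $x'G(T)x=-9$ for $x'=(-1,-10,1,0)$.

Here rank is lost after the procedure moves between two uncorrelated variables. An order that follows the nonzero covariances prevents this.

## 4. The Procedure in Random Order

Fix a start $T_0\in M$ and a first index $i_1$. Let $i_2,i_3,\dots$ be a random walk from $i_1$, and let $T_k$ result from the step at $i_k$. We call this the *randomly ordered MBWP*. If no covariance is zero, it includes drawing the rows independently with equal probabilities, because an immediately repeated step changes nothing.

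The start is *admissible* if its rows other than row $i_1$ have rank $r$. This is assumed from here on. We write $T^w$ for the result of the steps of a walk $w$, and put

$$e_k=\|G(T_k)T_k\|,\qquad m_k=\min_j\gamma_j(T_k).$$

### Lemma 4.1. No Rank Is Lost Along a Walk

There is a $c>0$ such that, if row $i$ of $G(T)T$ is zero and $T^+$ results from a step at a neighbor $j$ of $i$, then

$$|T^+b|\ge c|Tb|\qquad\text{for all vectors } b. \tag{18}$$

In particular, every $T_k$ has rank $r$.

*Proof.* The vector $x=Tb$ satisfies $\gamma_ix_i+R_i'x=0$. Since $\sigma_{ij}\ne0$ and $\gamma_i\le\sigma_i^2$, this expresses $x_j$ in the other entries with bounded coefficients. The step leaves those entries unchanged, which gives (18). The matrix $T_1$ has rank $r$ by admissibility, and (18) applies to all later steps by (15). □

### Lemma 4.2. The Iterates Converge Unless the Smallest Denominator Tends to Zero

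For every $\eta>0$,

$$\mathrm E\sum_{k:\,m_k\ge\eta}e_k<\infty. \tag{19}$$

With probability one, either $m_k\to0$, or $T_k$ converges to a matrix $T_\infty$ with all $\gamma_j(T_\infty)>0$ and $G(T_\infty)T_\infty=0$.

*Proof.* Let $T=T_k$ have $m_k\ge\eta$. Take a tour $w$ from $i_k$, and put $\rho^2=f(T)-f(T^w)$ with $\rho\ge0$. With $Z$ and $\theta$ from Lemma 2.3 for $f_0=f(T_0)$, we claim that

$$e_k\le C\rho,\qquad \operatorname{dist}(f(T^w),Z)^\theta\le C\rho, \tag{20}$$

where $C$ may depend on $\eta$. Both left sides are bounded, by (15) and (16), so only small $\rho$ need be considered.

For small $\rho$, induction with (13) and (16) shows that all $\gamma_j$ remain at least $\eta/2$ during the tour, and that its steps have total length $\ell\le(2p/\eta)^{1/2}\rho$. The new row in (14) is a Lipschitz function of $T'R_j$ on the set $|T'R_j|\ge\eta/2$. A step at $j$ taken directly from $T$ therefore differs by at most $C\ell$ from the first step at $j$ in the tour. By (15), $e_k\le C\ell$.

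Next let $\sigma_j^2-\delta_j$ be the denominator used in the last step at $j$ in the tour. Then $T^w$ and $\Delta$ satisfy (3). By (15), row $j$ of $(\Sigma_x-\Delta)T^w$ has length at most $|R_j|\ell$. Now (4) gives the second part of (20).

The function

$$\Psi(t)=\int_0^t\operatorname{dist}(u,Z)^{-\theta}\,du$$

is finite and increasing. Between $f(T^w)$ and $f(T)$ we have $\operatorname{dist}(u,Z)^\theta\le C\rho+\rho^{2\theta}\le C\rho$, since $\rho$ is bounded. Hence $\Psi(f(T))-\Psi(f(T^w))\ge c\rho\ge ce_k$. The tour is followed with probability at least $\alpha^p$, and $f$ never increases. Therefore

$$\mathrm E\big[\Psi(f(T_k))-\Psi(f(T_{k+p}))\big]\ge c\,\mathrm E\big[e_k\,1\{m_k\ge\eta\}\big].$$

The left sides sum to at most $p\Psi(f(T_0))$, proving (19).

The bounded sequence $\max(m_k,\eta)$ can decrease only when $m_k>\eta$, and then by at most $\|\Sigma_0\|e_k/\eta$. By (19) it converges almost surely. Taking $\eta=1,\frac12,\frac13,\dots$ shows that $m_k$ converges almost surely. If its limit is positive, the $e_k$ and the step lengths are summable, which gives the remaining assertions. □

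### Lemma 4.3. With Sufficient Rank the Smallest Denominator Does Not Tend to Zero

If $r$ is sufficient for $\Sigma_x$, then $m_k\to0$ has probability zero.

*Proof.* We use the following consequence of the strong law for bounded martingale differences, applied to each residue class modulo $l$. Let $D_k$ be an event determined by the first $k+l$ indices. Call it *possible* at time $k$ if some continuation of the walk by $l$ steps produces it. Its conditional probability is then at least $\alpha^l$. Hence, almost surely, the upper density of the times at which $D_k$ is possible is at most $\alpha^{-l}$ times that of the times at which it occurs.

Put $v(T)=\det(T'T)^{1/2}$. By (18), a step lowers $\log v$ by at most $C$. By (14), a step multiplies the largest row length by at most a constant, so $\log v(T_k)\le Ck$. The nonnegative numbers

$$\log v(T_{k+l})-\log v(T_k)+Cl\qquad(k=1,\dots,K)$$

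thus sum to at most $2ClK+O(1)$. For $B>1$, the times with $v(T_{k+l})>Bv(T_k)$ have upper density at most $2Cl/\log B$. Choose $B=B_l$ so large that the times at which this is possible have upper density at most $2^{-l-1}$.

Suppose that $m_k\to0$ with positive probability. Since $f(T_k)$ converges, on that event

$$m_{k+l}>1/N\quad\text{or}\quad f(T_k)-f(T_{k+l})>1/N$$

occurs only finitely often, for any fixed $l$ and $N$. So it is almost surely possible only at times of density zero. For each $N$ we can consequently find an iterate $T=T_k$ such that every walk $w$ from $i_k$, of any length $l\le N$, satisfies

$$\min_j\gamma_j(T^w)\le1/N,\qquad f(T)-f(T^w)\le1/N,\qquad v(T^w)\le B_lv(T), \tag{21}$$

where $B_0=1$. Passing to a subsequence, we may assume that $i_k=i$ is the same for all $N$.

The singular values of $T^w(T'T)^{-1/2}$ are at least $c^l$ by (18), and their product is at most $B_l$. Along a diagonal subsequence we therefore have, for every finite walk $w$ from $i$,

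$$T^w(T'T)^{-1/2}\to X^w,\qquad\Gamma(T^w)\to\Gamma^w.$$

Each $X^w$ has rank $r$, and each $\Gamma^w$ has a zero diagonal entry.

Say that $j$ is *settled* at $w$ if row $j$ of $(\Sigma_0+\Gamma^w)X^w$ is zero. The index in which $w$ ends is settled at $w$. A further step at $j$ changes only row $j$ of $X^w$, and only those entries of $\Gamma^w$ that belong to neighbors of $j$. Taking limits in (15), and using (13), (16) and (21), gives two facts about such a step:

(i) If $\gamma_j^w=0$, then $j$ was already settled at $w$.

(ii) If $\gamma_j^w>0$, the step leaves $\Gamma^w$ unchanged, and it changes $X^w$ exactly when $j$ was not settled at $w$.

Fix one of the matrices $\Gamma^w$, call it $\Gamma$, and consider all walks with $\Gamma^w=\Gamma$. By (ii), this class is closed under steps at indices with $\gamma_j>0$. Call $j$ *protected* if it is settled at every walk of the class that ends in a neighbor of $j$. By (i), all indices with $\gamma_j=0$ are protected, and there is at least one.

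Suppose that a protected $j$ has an unprotected neighbor $l$. Then $\gamma_l>0$, and $l$ is unsettled at some $w$ of the class ending in a neighbor $m$ of $l$. The step at $l$ changes row $l$ and unsettles $m$. So $m$ is unprotected, whence $\gamma_m>0$ and $m\ne j$.

A next step at $m$ changes row $m$ by a vector $a\ne0$ and unsettles $l$. A next step at $l$ changes row $l$ by a vector $b\ne0$. Since $j$ is settled both at $wl$ and at $wlml$,

$$\sigma_{jm}a+\sigma_{jl}b=0.$$

It follows that $\sigma_{jm}\ne0$. But then $j$ is settled at $wlm$ as well, which gives $\sigma_{jm}a=0$, a contradiction. By connectedness, all indices are protected.

Since $\Gamma$ was arbitrary, after any step at $j$ both $j$ and all its neighbors are settled. The equations of the other indices are unaffected, so no settled index ever becomes unsettled. After a tour $w$ we have

$$(\Sigma_0+\Gamma^w)X^w=0.$$

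The matrix $\Sigma_0+\Gamma^w$ has a zero diagonal entry in a nonzero row, so it is not Gramian. Its nullity is at least $r$, contrary to the sufficiency of $r$. □

## 5. Convergence to the CMTFA Solution, and the Number of Columns

Theorem 1 of ten Berge et al. [1981] derives the Gramian property from minimality and an unused column direction. The next theorem shows that, for limits of the randomly ordered MBWP with positive denominators, minimality need not be assumed. It holds whether or not $r$ is sufficient.

*Theorem 2.* From any admissible start, the probability is zero that the randomly ordered MBWP converges to a matrix $T_\infty$ of rank less than $r$ for which $G(T_\infty)$ has a positive diagonal and is not Gramian.

*Proof.* By Lemma 4.2 we need only consider limits with $G(T_\infty)T_\infty=0$. Fix one such matrix $T^*$, of rank $a<r$. We shall find an open neighborhood $\mathcal N$ of $T^*$ such that convergence to a matrix of rank $a$ in $\mathcal N$ has probability zero. This is enough, since for each $a$ countably many of these neighborhoods cover all the matrices in question.

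Apply Theorem 1 to $G=G(T^*)$, and let $L$ and $A_j$ refer to that matrix. Let $\mathcal N$ be the open ball of radius $\kappa^2$ about $T^*$, with $\kappa$ small. The constants $C$ below do not depend on $\kappa$. Near $T^*$ the function $G(T)T$ is Lipschitz and a step has length at most $Ce_k$. Therefore, if $T_k\in\mathcal N$,

$$e_k\le C\kappa^2,\qquad e_{k+t}\le Ce_k,\qquad\|T_{k+t}-T^*\|\le C\kappa^2\qquad(0\le t\le L). \tag{22}$$

Choose $a$ independent columns of $T^*$, and let $U(k)$ contain the corresponding columns of $T_k$. Near $T^*$ their smallest singular value is bounded away from zero. Choose one further column, and let $x(k)$ be its residual in the regression on $U(k)$. By Lemma 4.1, $x(k)\ne0$. Put

$$y(k)=G(T_k)x(k),\qquad W_k=|y(k)|+\kappa|x(k)|. \tag{23}$$

Entry $i_k$ of $y(k)$ is zero, because $x(k)$ lies in the column space of $T_k$. Convergence to a matrix of rank $a$ in $\mathcal N$ would imply $W_k\to0$.

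Consider a step at $j$ near $T^*$, and abbreviate $x=x(k)$, $y=y(k)$. The step applies one linear map to all columns of $T_k$. This map sends $x$ to the vector $\tilde x$ obtained by subtracting $y_j/\gamma_j(T_k)$ from entry $j$. Hence $x(k+1)=\tilde x-U(k+1)b$, where $b$ is the vector of regression weights. Since $U(k)'x=0$,

$$U(k+1)'\tilde x=(U(k+1)-U(k))'x+U(k+1)'(\tilde x-x).$$

So $|b|\le C(|y|+e_k|x|)\le C|x|$, and

$$|x(k+1)-x|\le C(|y|+e_k|x|). \tag{24}$$

Furthermore,

$$y(k+1)=G(T_k)\tilde x+\big(G(T_{k+1})-G(T_k)\big)\tilde x-G(T_{k+1})U(k+1)b.$$

The last two terms have length at most $Ce_k|x|$. The first is (5) with $G(T_k)$ in the place of $G$. Thus

$$|y(k+1)-A_jy|\le C(\kappa^2|y|+e_k|x|). \tag{25}$$

Let $T_k\in\mathcal N$, and let $w$ consist of the next $t\le L$ steps. Iterating (24) and (25), with (22), gives

$$|x(k+t)-x|\le C(|y|+e_k|x|),\qquad|y(k+t)-y^w|\le C(\kappa^2|y|+e_k|x|).$$

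Consequently

$$W_{k+t}\ge|y^w|-C\kappa|y|+\kappa|x|-Ce_k|x|.$$

By (6) and (22) we can fix $\kappa$ so small that $C\kappa|y|\le|y^w|/2$ and $Ce_k\le\kappa/2$. Then, with a constant $C'$ that depends on $\kappa$,

$$\log W_{k+t}\ge\log\big(\tfrac12|y^w|+\kappa|x|\big)-C'e_k. \tag{26}$$

If $y\ne0$, let $t$ be the stopping time of Theorem 1. If $y=0$, take $t=1$. The function $u\mapsto\log(\exp u+\kappa|x|)$ is convex and increasing, and $\log2<1$. Jensen's inequality, (7) and (26) therefore give

$$\mathrm E(\log W_{k+t}\mid\text{past at time }k)\ge\log W_k-C'e_k. \tag{27}$$

Begin at any fixed time $k_0$ and apply this rule repeatedly. This gives times $k_0<k_1<\cdots$, and we halt as soon as $T_{k_m}\notin\mathcal N$. By (27) the halted sequence

$$\log W_{k_m}+C'\sum_{l<m}e_{k_l}$$

is a submartingale. Its terms are integrable, since each takes finitely many values. By (22) and (19) it is bounded above by an integrable random variable. It therefore converges almost surely to a finite limit.

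Hence the probability is zero that $T_k$ stays in $\mathcal N$ from time $k_0$ on while $W_k\to0$. A union over $k_0$ gives the assertion. □

The main result now follows.

*Theorem 3.* Let $\Sigma_x$ be a covariance matrix with a connected graph, and let $r$ be sufficient for $\Sigma_x$. This is the case

(a) for every such $\Sigma_x$ if $r\ge n-s$;

(b) for almost every $\Sigma_0$, whatever the variances, if $r(r+1)/2>n$.

Then from every admissible start the randomly ordered MBWP has, with probability one, these properties: $T_k$ converges to a global minimizer of $\operatorname{tr}T'\Sigma_xT$ over $M$, $G(T_k)$ converges to the CMTFA solution, and $1-f(T_k)/1'\Sigma_x1$ increases to the greatest lower bound (provided that $1'\Sigma_x1>0$).

*Proof.* Cases (a) and (b) are Lemma 2.2. By Lemmas 4.2 and 4.3, $T_k$ converges almost surely to a $T_\infty$ such that $G(T_\infty)$ has a positive diagonal and $G(T_\infty)T_\infty=0$. If $G(T_\infty)$ is not Gramian, its nullity is less than $r$, and so is the rank of $T_\infty$. By Theorem 2 this has probability zero. Finally, $T_\infty$ and $\Delta=\Sigma_x-G(T_\infty)$ satisfy (3), by (12). Lemma 2.1 and (16) give the conclusions. □

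The theorem covers Bentler's method, that is, the undamped mixing method, in random order. Given any symmetric $\Sigma_0$ with zero diagonal and a connected graph, take artificial variances $\sigma_i^2>\sum_{j\ne i}|\sigma_{ij}|$ and an admissible start with unit rows. Then $\Sigma_x$ is Gramian, all rows keep length one, and (14) is Bentler's rule. If $\Sigma_0+H$ is Gramian with $H$ diagonal, then

$$\operatorname{tr}H\ge-\operatorname{tr}T_\infty'\Sigma_0T_\infty=\operatorname{tr}\Gamma(T_\infty).$$

So under (a) or (b) the limit is almost surely the MTFA solution.

When $\Sigma_0$ is nonsingular, condition (a) is the empirical rule of ten Berge et al. Zero eigenvalues cannot be included in $s$. For example, let $n=4$ and $\sigma_{13}=\sigma_{14}=\sigma_{23}=\sigma_{24}=1$, with the other covariances zero. Then $\Sigma_0$ has three nonnegative eigenvalues, but the start $(1,-1,1,-1)'$ is never changed and has $G(T)=\Sigma_0$.

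*Condition (a) cannot be lowered to $r=n-s-1$, for any $s\ge1$ and $n\ge2s+2$.* Divide the variables into $s+1$ groups of at least two. Let $G$ have entries $1$ within groups, including the diagonal, and $-2$ between groups. It is not Gramian, and its rank is at most $s+1$. The matrix $G+2\cdot11'$ has $s+1$ eigenvalues of at least $6$, so by interlacing $G$ has $s$ such eigenvalues. Hence $\Sigma_0=G-I$ has $s$ positive and $n-s$ negative eigenvalues.

For the rows of $T$ in each group take the unit vertices of a regular simplex centered at the origin, using orthogonal subspaces for different groups. Then $GT=0$, and any $n-1$ rows have rank $n-s-1$. For $\Sigma_x=G+cI$ with $c$ large, $T$ is an admissible start that no step changes, and $G(T)=G$.

*Condition (b) is exact: if $r(r+1)/2\le n$ and $r\le n-2$, the conclusion fails on an open set of covariance matrices.* Choose $T$ with unit rows such that any $n-1$ rows have rank $r$ and the matrices $t_it_i'$ span the symmetric matrices of order $r$. Let $\Pi$ project on the orthogonal complement of the columns of $T$. Consider the map sending $(T,B)$, with $B$ symmetric and $T$ having unit rows, to the off-diagonal part of $G=\Pi B\Pi$.

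Let a symmetric $H$ with zero diagonal be orthogonal to the range of the differential of this map. Varying $B$ gives $\Pi H\Pi=0$. Thus $H=TY'+YT'$, and the zero diagonal makes $Y$ tangent to the row constraints. Varying $T$, and using $(dG)T=-G\,dT$, gives

$$\operatorname{tr}Y'G\,dT=0\qquad\text{for all tangent } dT. \tag{28}$$

The matrices $Y=TS$ with $S$ skew-symmetric always solve (28), and they give $H=0$. For $B=I$ there are no other tangent solutions: taking $dT=Y$ gives $Y=TS$ with all $t_i'St_i=0$, so $S$ is skew-symmetric. Since (28) depends linearly on $B$, the differential is onto for a dense set of $B$.

Choose such a $B$ near $bb'-\varepsilon I$, where $\Pi b$ has no zero entry and $\varepsilon>0$ is small. Then $G$ has a positive diagonal. It is not Gramian, because $\Pi$ has rank at least two. These properties persist near $(T,B)$, and the image of that neighborhood contains an open set of matrices $\Sigma_0$. With large enough variances, each of them has an admissible start that no step changes and whose $G(T)$ is not Gramian.

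The only change to the MBWP that Theorem 3 requires is in the selection of the next row. If the observed covariance matrix has a probability density, then with probability one it has no zero entries and lies outside the exceptional set in (b). The rows may then simply be drawn with equal probabilities, and for a test of 100 items any admissible start with 14 columns suffices.

## REFERENCE NOTES

1. Wang, P.-W., Chang, W.-C. & Kolter, J. Z. *The Mixing method: Low-rank coordinate descent for semidefinite programming with diagonal constraints.* arXiv:1706.00476, 2017.
2. Ru, S., Li, B., Gao, W. & Jiang, L. *Generalized Reimpell-Werner iteration.* arXiv:2609.40203, 2026.
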